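# A Large-Sample Threshold for Identifying Support Vectors by Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing algorithm of Emirahmetoglu, Hajewski, Oliveira and Stewart for $\ell^1$ Support Vector Machines (SVMs) has an endgame, $\alpha\ll1/N$, in which $m$ support vectors stand apart from the other data points. Here $\alpha$ is the smoothing parameter, $N$ the number of data points and $m$ the number of active features. We determine how early this endgame can begin. The data are drawn independently from a continuous, light-tailed density with a non-degenerate population solution, and $N\to\infty$ with $m$ fixed and $\alpha=\Theta(1/N)$. In this band, the rescaled residuals of the smoothed solution converge to a Poisson process together with at most $m$ extra points.

Suppose that the $\ell^2$ penalty is $o(N^{-1/2})$ and that the data on the margin have bounded kurtosis. For large $m$, the limiting probability of identifying the support vectors then falls from one to zero at $\alpha\asymp1/(Nh\sqrt{m\log m})$, where $h$ is the density of the residuals at zero. No symmetric smoothing with the same curvature bound moves this threshold beyond order $1/(Nh\sqrt m)$. For Gaussian data the limiting transition curve is found exactly.

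**AMS classification.** Primary: 65K05; Secondary: 60G55, 62H30.

## 1. Introduction

Smoothing the hinge loss makes Newton's method available for training SVMs on large datasets. Once the points on the margin are known, the unsmoothed solution can be recovered from a linear system. It is therefore useful to know how far the smoothing parameter must be reduced before these points can be recognized.

For data $(x_i,y_i)$, $i=1,\dots,N$, put $z_i=y_ix_i$ and define the residuals $u_i(w)=1-z_i^Tw$. The $\ell^1$ SVM minimizes

$$f(w)=\frac12\lambda_N\|w\|^2+\frac1N\sum_{i=1}^N\max(0,u_i(w))+\mu\|w\|_1. \tag{1}$$

By the *support vectors* of a minimizer $\widehat w$ we mean the points on its margin, indexed by $\mathcal I=\{i\mid u_i(\widehat w)=0\}$. Replacing $\max(0,u)$ by $\alpha\psi(u/\alpha)$ gives a smoothed objective $f_\alpha$, with minimizer $w_\alpha$.

Emirahmetoglu, Hajewski, Oliveira and Stewart [4] use $\psi(t)=\frac12(t+\sqrt{1+t^2})$ and follow $w_\alpha$ as $\alpha$ decreases. Their endgame analysis assumes that $|\mathcal I|=m$ and that all other residuals at $\widehat w$ are much larger than $\alpha$. They associate this with $\alpha\ll1/N$, and leave the band $\alpha=\Theta(1/N)$ open.

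Recovering an exact solution from a sufficiently accurate smoothed one is the basis of the finite algorithm of Madsen and Nielsen [10]. For interior point methods, Ye [14] and Spielman and Teng [12] give probabilistic bounds on the accuracy that suffices. The statistical theory of SVMs [7, 13] works on scales much coarser than $1/N$, while Liu [8] studies the fraction of points on the margin when $m$ is proportional to $N$. We do not know of earlier matching bounds for identification by smoothing.

Our method has two close precursors. For unsmoothed quantile regression, Bassett and Koenker [1] computed the density of the solution, and Knight [6] found the limit law of the interpolated points. The unpenalized case of Lemma 3.2 is an SVM counterpart of that work. Dereziński, Warmuth and Hsu [3] showed that a determinant-weighted sample splits into an independent sample and $m$ extra points. We combine this splitting with a change of variables of Kac–Rice type.

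The results below hold under the assumptions of Section 2.2, with $m$ the number of active features. The limit $N\to\infty$ is always taken first, with $Nh\alpha\to a\in(0,\infty)$, where $h$ is the density of the residuals at zero.

- The data near the margin of $w_\alpha$ have an explicit limit law for every $a$ (Theorem 3.1). It follows that with a fixed positive $\ell^2$ penalty, the hypothesis $|\mathcal I|=m$ has an explicit limiting probability less than one.
- Suppose that the data on the margin have bounded kurtosis. If $m$ and $a\sqrt{m\log m}$ are large, the $m$ points nearest the margin of $w_\alpha$ are unlikely to be the support vectors. If $\lambda_N=o(N^{-1/2})$ and $a\sqrt{m\log m}$ is small, they are likely to be. For any symmetric smoothing with $\psi''\le\frac12$, identification is unlikely once $m$ and $a\sqrt m$ are large (Theorem 4.3).
- For Gaussian data and $\lambda_N=o(N^{-1/2})$, the probability of identification has an explicit limiting form as $m\to\infty$ (Theorem 4.4).

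Section 2 develops the model, Section 3 treats the band $\alpha=\Theta(1/N)$, and Section 4 locates the start of the endgame. Section 5 lists some remaining questions.

## 2. Model development

We begin with the admissible smoothing functions and data distributions. We then describe the random configuration that will appear in the limit.

### 2.1 Smoothing functions

A *kernel* is a bounded, even probability density $k$ on $\mathbb R$ with $\int|t|k(t)\,dt<\infty$. It defines

$$\psi(t)=\int\max(0,t-s)\,k(s)\,ds,$$

so that $\psi'$ is the distribution function of $k$. The *square-root kernel* $k(t)=\frac12(1+t^2)^{-3/2}$ gives the function used in [4]. The *Huber kernel* is the uniform density on $[-1,1]$. Both satisfy $k\le\frac12$.

Put $\rho(t)=\psi'(t)-1_{\{t>0\}}$. If $\tau$ has density $k$, then $|\rho(t)|=\frac12\Pr[|\tau|>|t|]$. Hence $\rho$ is integrable, and $t\rho(t)\to0$ as $|t|\to\infty$.

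### 2.2 Assumptions

We make three assumptions.

1. The $z_i$ are independent, with a continuous density $p$ satisfying $p(z)\le Ce^{-c\|z\|}$ for some $c,C>0$. This covers Gaussian densities and the Lipschitz densities of bounded support used in [4].
2. The parameter $\mu\ge0$ is fixed, and $0\le\lambda_N=\lambda+o(N^{-1/2})$. The expected objective with penalty $\lambda$ has a minimizer $w^*\ne0$ for which
$$h:=\frac1{\|w^*\|}\int_{\{z^Tw^*=1\}}p\,dS>0.$$
3. If $\mu>0$ and $w^*_j=0$, then the $j$th partial derivative of the expected hinge loss at $w^*$ has modulus less than $\mu$.

The case $\lambda=0$ includes the common scaling in which $\lambda_N$ is proportional to $1/N$.

A feature $j$ is *active* if $\mu=0$ or $w_j^*\ne0$. We assume that there are $m\ge2$ active features. Delete the others, and replace $\mu\|w\|_1$ by $b^Tw$ with $b=\mu\operatorname{sign}(w^*)$. The density of the remaining features still satisfies Assumption 1.

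For this reduced problem, let $Q$ be the conditional law of $z$ given $z^Tw^*=1$, and put

$$\Sigma=\int zz^T\,dQ,\qquad H=\lambda I+h\Sigma.$$

The measure $Q$ gives no mass to proper linear subspaces, so $\Sigma$ is positive definite.

Suppose that $g(t,z)$ is continuous in $z$ and bounded by an integrable function of $t$ times a polynomial in $\|z\|$. Using the residual as one coordinate of integration, dominated convergence gives

$$\frac1\alpha\,\mathbb E\,g\Big(\frac{1-z^Tw}{\alpha},z\Big)\to h\iint g(t,z)\,dt\,Q(dz)\qquad\text{as }w\to w^*,\ \alpha\downarrow0. \tag{2}$$

The same change of coordinates shows that the expected objective has Hessian $H$ at $w^*$ (compare [4, 7]).

By convexity and the law of large numbers, all minimizers of the reduced problem tend to $w^*$ in probability, both for $\alpha=0$ and for $\alpha\to0$. With probability tending to one they have the correct signs when $\mu>0$. By Assumption 3, they also satisfy the optimality conditions for the deleted features strictly. The full and reduced problems then have the same minimizers, so we work with the reduced problem from now on.

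Finally, define

$$|v|_\Sigma^2=v^T\Sigma v,\qquad \kappa=\sup_{|v|_\Sigma=1}\int(z^Tv)^4\,dQ.$$

The *kurtosis* $\kappa$ equals $3$ for Gaussian data. It is bounded by an absolute constant whenever $p$ is log-concave, by the moment inequalities for log-concave laws [9].

### 2.3 The limit configuration

For $a>0$, the *limit configuration* is a random set of pairs $(\tau,z)\in\mathbb R\times\mathbb R^m$ with two independent parts.

The *background points* form a Poisson process of intensity $a\,d\tau\,Q(dz)$.

The *planted points* are $(\tau_1,z_1),\dots,(\tau_K,z_K)$, where $0\le K\le m$. On the event $K=j$ their law is

$$\frac{\lambda^{m-j}h^j}{j!\,\det H}\,\det(ZZ^T)\prod_{i=1}^jk(\tau_i)\,d\tau_i\,Q(dz_i). \tag{3}$$

Here $Z$ has rows $z_1^T,\dots,z_j^T$, and $0^0=1$.

By the Cauchy–Binet formula, $\int\det(ZZ^T)\,dQ^j$ is $j!$ times the sum of the principal $j\times j$ minors of $\Sigma$. Thus (3) has total mass one, and

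$$\mathbb E\,s^K=\frac{\det(\lambda I+sh\Sigma)}{\det(\lambda I+h\Sigma)}. \tag{4}$$

In particular, $K=m$ when $\lambda=0$.

## 3. The band $\alpha=\Theta(1/N)$

Seen from a fixed $w$, the points near the margin are asymptotically Poisson. The minimizer $w_\alpha$ depends on the data, and we show that this dependence adds exactly the planted points. We then deduce the law of the support vectors and a test for their identification.

### 3.1 Residuals at the smoothed solution

**Theorem 3.1.** *Let $N\to\infty$ with $Nh\alpha\to a\in(0,\infty)$. List the pairs $(u_i(w_\alpha)/\alpha,z_i)$ in order of increasing $|u_i(w_\alpha)|$. Every fixed initial segment of this list converges in distribution to the corresponding segment of the limit configuration.*

*Proof.* **Step 1: a random linear term.** Since $h>0$, the half-space $z^Tw^*<1$ contains a closed ball on which $p>0$. Let $q$ be the uniform density on this ball and $\bar z$ its center. Choose $\varepsilon\in(0,1)$ with $p\ge\varepsilon q$.

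Generate each data point by first labeling it *spare* with probability $\varepsilon$, and *ordinary* otherwise. Spare points are drawn from $q$, and ordinary points from $(p-\varepsilon q)/(1-\varepsilon)$. On a neighborhood $U$ of $w^*$, all spare points have residual at least some $c>0$. Formula (2) remains valid when the expectation is restricted to the event that the point is ordinary.

Let $\widetilde f$ be $f_\alpha$ with the loss of each spare point replaced by $u_i(w)$. Write $\tau_i(w)=u_i(w)/\alpha$, and let $n$ be the number of spare points. Then $N\nabla\widetilde f(w)=G(w)-S$, where

$$G(w)=N(\lambda_Nw+b)-n\bar z-\sum_{\text{ordinary}}\psi'(\tau_i(w))z_i,\qquad S=\sum_{\text{spare}}(z_i-\bar z).$$

Given the labels and the ordinary points, $G$ is fixed and $S$ has a density $\phi_n$ (we put $\phi_0=0$). We use the local central limit theorem for bounded densities [2, §19]: if $n/N\to\varepsilon$, then $N^{m/2}\phi_n(\sqrt N x)$ converges uniformly to a Gaussian density $\phi(x)$.

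**Step 2: change of variables.** Let $X(w)$ consist of the ordinary pairs $(\tau_i(w),z_i)$, listed by increasing $|\tau_i(w)|$, together with the sums

$$R_1=\sum_{\text{ordinary}}\rho(\tau_i(w))z_i,\qquad R_2=\sum_{\text{ordinary}}\frac{\|z_i\|^2}{1+\tau_i(w)^2}.$$

Let $X_\infty$ be the same object for the limit configuration. We use the product topology, padding finite lists arbitrarily.

The map $G$ is Lipschitz, and for almost every $w$,

$$DG(w)=N\lambda_NI+\alpha^{-1}\sum_{\text{ordinary}}k(\tau_i(w))z_iz_i^T.$$

Since $G$ is the gradient of a convex function, its level sets are convex. Hence if $G(w)=S$ and $DG(w)$ is nonsingular, then $w$ is the unique minimizer $\widetilde w$ of $\widetilde f$. For bounded continuous $\Phi\ge0$, the area formula therefore gives

$$\mathbb E\big[\Phi(X(\widetilde w));\ \widetilde w\text{ exists and is unique}\big]\ge\int\mathbb E\big[\Phi(X(w))\,\det DG(w)\,\phi_n(G(w))\big]\,dw. \tag{5}$$

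By the Cauchy–Binet formula,

$$\det DG(w)=\sum_{|J|\le m}(N\lambda_N)^{m-|J|}\det(Z_JZ_J^T)\prod_{i\in J}\frac{k(\tau_i(w))}{\alpha}.$$

Here $J$ ranges over sets of ordinary points, and $Z_J$ has rows $z_i^T$, $i\in J$.

Substitute $w=w^*+v/\sqrt N$. By symmetry among the data points, the right side of (5) becomes

$$\int\sum_{j=0}^m\Big(\frac{\lambda^{m-j}}{j!}+o(1)\Big)\,\mathbb E\Big[\det(ZZ^T)\prod_{i=1}^j\frac{k(\tau_i(w))}{\alpha}\;\Phi(X(w))\,N^{m/2}\phi_n(G(w))\Big]dv. \tag{6}$$

In the $j$th term, $Z$ is formed from the first $j$ data points, which are required to be ordinary.

**Step 3: passage to the limit.** Fix $v$ and $j$. By (2), the weighted law of the first $j$ pairs converges to $h^j\det(ZZ^T)\prod k(\tau_i)\,d\tau_i\,Q(dz_i)$.

Also by (2), the other ordinary pairs in any window $|\tau|\le L$ converge to the background process on that window. The expected absolute contributions to $R_1$ and $R_2$ from outside the window tend to zero as $N\to\infty$ and then $L\to\infty$. So these sums converge jointly with the list.

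Condition on the first $j$ points and on the points in the window, whose number is bounded in probability. The remaining points are independent, each conditioned on an event of probability $1-\mathcal O(1/N)$. Since $\mathbb E[\rho(\tau_i(w))z_i]=\mathcal O(\alpha)$, the conditional mean of $G(w)$ is $\sqrt N\,Hv+o(\sqrt N)$. The central limit theorem shows that $G(w)/\sqrt N$ converges to $Hv+Y$. Here $Y$ is a centered Gaussian vector, independent of the limiting pairs, whose law does not depend on $v$ or $j$.

By (3) and Fatou's lemma, the lower limit of (6) is at least

$$\mathbb E\,\Phi(X_\infty)\int\det H\;\mathbb E\,\phi(Hv+Y)\,dv=\mathbb E\,\Phi(X_\infty).$$

Take $\Phi=1$ and restrict $v$ to larger and larger balls. This shows that, with probability tending to one, $\widetilde w$ exists and is unique, and that $\widetilde w-w^*=\mathcal O_P(N^{-1/2})$. Applying the inequality to both $\Phi$ and $\sup\Phi-\Phi$ gives

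$$X(\widetilde w)\to X_\infty\quad\text{in distribution.} \tag{7}$$

**Step 4: return to $f_\alpha$.** On $U$ we have $\|N\nabla(f_\alpha-\widetilde f)\|\le CN|\rho(c/\alpha)|=o(1)$. Let $(\tau_i,z_i)$ be the list in $X(\widetilde w)$. Each term of $\widetilde f$ is convex and $\nabla\widetilde f(\widetilde w)=0$. So for fixed $\ell$ and bounded $v$,

$$\frac N\alpha\big[f_\alpha(\widetilde w+\alpha v)-f_\alpha(\widetilde w)\big]\ge\frac{N\alpha\lambda_N}2\|v\|^2+\sum_{i\le\ell}\big[\psi(\tau_i-z_i^Tv)-\psi(\tau_i)+\psi'(\tau_i)z_i^Tv\big]-o(1).$$

At a planted value $\tau_i$, the function $\psi'$ almost surely has a positive derivative. The corresponding bracket is then positive whenever $z_i^Tv\ne0$. Either $\lambda>0$ or the planted $z_i$ span $\mathbb R^m$. Thus the limit of the right side is positive for all $v\neq0$, provided the first $\ell$ pairs include the planted ones. This proviso has probability tending to one as $\ell\to\infty$.

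Taking the minimum over any fixed small sphere and using convexity, we obtain $w_\alpha-\widetilde w=o_P(\alpha)$. Since $R_2$ is bounded in probability, each $\tau_i$ changes by $o_P(1)\sqrt{1+\tau_i^2}$, uniformly in $i$. The theorem follows from (7). ∎

### 3.2 The support vectors

Optimality of $\widehat w$ means that there are multipliers $\theta_i\in[0,1]$ with

$$N(\lambda_N\widehat w+b)=\sum_{i\in\mathcal I}\theta_iz_i+\sum_{u_i(\widehat w)>0}z_i. \tag{8}$$

**Lemma 3.2.** *With probability tending to one, $\widehat w$ is unique. The number $|\mathcal I|$ converges in distribution to $K$, and the multipliers converge to $K$ independent uniform variables on $(0,1)$. The gap $Nh\min_{i\notin\mathcal I}|u_i(\widehat w)|$ converges in distribution to an exponential variable of mean $\frac12$.*

*Proof.* Use the Huber kernel and a small value of $a$. Let $\tau_i=\tau_i(\widetilde w)$ and $J=\{i\mid|\tau_i|\le1\}$, and put

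$$d=Z_J^T(Z_JZ_J^T)^{-1}\tau_J,\qquad\theta=\psi'(\tau_J)+N\alpha\lambda_N(Z_JZ_J^T)^{-1}\tau_J.$$

At $\widetilde w+\alpha d$ the residuals are $\alpha(\tau_i-z_i^Td)$, and these vanish on $J$. Suppose that no other residual changes sign, and that all $\theta_i\in(0,1)$. Then $\nabla\widetilde f(\widetilde w)=0$ implies (8) with $\widehat w=\widetilde w+\alpha d$ and $\mathcal I=J$. This minimizer is unique if $\lambda_N>0$ or $|J|=m$.

These conditions pass to the limit by (7). Indeed, the tail of $R_2$ bounds $\|z_i\|/|\tau_i|$ for distant points, so only an initial segment of the list matters.

In the limit configuration, the law of the planted points does not depend on $a$. As $a\downarrow0$, with probability tending to one, $J$ is the planted set and no background residual changes sign. Also $\theta-\psi'(\tau_J)\to0$, and the planted values $\psi'(\tau_i)$ are independent and uniform. Finally, the background values $a\tau_i$ form a Poisson process of rate one on $\mathbb R$, and their displacements $az_i^Td$ tend to zero. Letting $N\to\infty$ and then $a\downarrow0$ proves the lemma. ∎

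By (4), if $h_1,\dots,h_m$ are the eigenvalues of $h\Sigma$, then

$$\Pr[\,|\mathcal I|=m\,]\to\prod_{j=1}^m\frac{h_j}{\lambda+h_j}. \tag{9}$$

### 3.3 A test for identification

Let $B$ index the $m$ smallest values of $|u_i(w_\alpha)|$. We say that $w_\alpha$ *identifies the support vectors* if $f$ has a minimizer with $\mathcal I=B$. When $\lambda=0$, Lemma 3.2 shows that this is asymptotically the same as the existence of any threshold $t$ with $\mathcal I=\{i\mid|u_i(w_\alpha)|\le t\}$. When $\lambda>0$, it includes the hypothesis $|\mathcal I|=m$ of [4].

In the limit configuration, let $B$ likewise index the $m$ smallest values of $|\tau_i|$. Define $d=Z_B^{-1}\tau_B$ and

$$\theta=\psi'(\tau_B)+Z_B^{-T}\Big(\frac{a\lambda}h\,d+\sum_{j\notin B}\big[\psi'(\tau_j)-1_{\{\tau_j>z_j^Td\}}\big]z_j\Big). \tag{10}$$

**Lemma 3.3.** *If $Nh\alpha\to a\in(0,\infty)$, then the probability that $w_\alpha$ identifies the support vectors converges to*

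$$\Pi(a):=\Pr[\theta\in(0,1)^m].$$

*Proof.* With probability tending to one, $w_\alpha$ and $\widetilde w$ give the same set $B$. Take $\tau_i=\tau_i(\widetilde w)$. The only point whose margin contains $B$ is $\widetilde w+\alpha d$. It lies in $U$ with probability tending to one, and almost surely has no other data point on its margin.

Subtract $N\nabla\widetilde f(\widetilde w)=0$ from (8). This shows that $\widetilde w+\alpha d$ is optimal exactly when $\theta^{(N)}\in[0,1]^m$. Here $\theta^{(N)}$ is given by (10), with $N\alpha\lambda_N$ in place of $a\lambda/h$ and the sum taken over ordinary points.

The bracket in (10) equals $\rho(\tau_j)$ unless $\tau_j$ lies between $0$ and $z_j^Td$. The terms $\rho(\tau_j)z_j$ are accounted for by $R_1$, and the tail of $R_2$ confines the exceptions to an initial segment. Ties have probability zero in the limit. Thus (7) gives $\theta^{(N)}\to\theta$ in distribution.

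By Lemma 3.2, the probability that $\theta^{(N)}$ lies in $[0,1]^m\setminus[\epsilon,1-\epsilon]^m$ has upper limit at most $2m\epsilon$. Letting $\epsilon\downarrow0$ completes the proof. ∎

## 4. Start of the endgame

We can now ask: *how small must $a$ be for $\Pi(a)$ to be close to one?* In this section $c$ and $C$ denote positive absolute constants.

Let $c_i$, $i\in B$, be the columns of $Z_B^{-1}$. Then $d=\sum_{i\in B}\tau_ic_i$ and $(Z_B^{-T}z)_i=z^Tc_i$. Let $n_i$ satisfy $|n_i|_\Sigma=1$ and $z_l^Tn_i=0$ for $l\in B\setminus\{i\}$. Then

$$|c_i|_\Sigma=1/|z_i^Tn_i|. \tag{11}$$

### 4.1 Before the endgame

We use two classical bounds on concentration functions [5], [11, Chap. III]. First, for independent uniform signs $\epsilon_i$, real numbers $v_i$ and $r>0$,

$$\Pr\Big[\Big|\sum\epsilon_iv_i\Big|\le r\Big]\le Cr\Big(\sum\min(v_i^2,r^2)\Big)^{-1/2}. \tag{12}$$

Second, if $Y$ is the absolutely convergent sum of the points of a Poisson process on $\mathbb R$ with intensity $\nu$, then

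$$\sup_y\Pr[y\le Y\le y+1]\le C\Big(\int\min(x^2,1)\,d\nu\Big)^{-1/2}. \tag{13}$$

**Lemma 4.1.** *Let $\omega=m\int\min(a^2t^2,1)\,k(t)\,dt$. For every kernel and every $\lambda\ge0$,*

$$\Pi(a)\le C\kappa\,\omega^{-1/12}.$$

*Proof.* Replacing $k(t)$ by $a^{-1}k(t/a)$ and $\alpha$ by $\alpha/a$ leaves $f_\alpha$ and $\omega$ unchanged. So we may take $a=1$. Put

$$\delta=\omega^{-1/12},\qquad L=\delta^{-4},\qquad T=\max_{i\in B}|\tau_i|,\qquad M=\max(T,L).$$

Since $\kappa\ge1$, we may assume that $L\ge3$.

**Step 1: the residuals in $B$.** We show that, except with probability $C/L$,

$$\|\tau_B\|^2\ge M^3/8. \tag{14}$$

Let $n(t)$ count the background points with $|\tau|\le t$. This is a Poisson process of rate two. Kolmogorov's maximal inequality on dyadic intervals gives $|n(t)-2t|\le t/3$ for all $t\ge L/2$, except with probability $C/L$.

If $T\ge L$, then $B$ contains $n(T)-n(T/2)\ge T/2$ background points with $|\tau|>T/2$. This gives (14).

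For the case $T<L$, extend the planted values to a list of $m$ independent samples from $k$. By Chebyshev's inequality, the sum of $\min(\tau_i^2,1)$ over this list is at least $\omega/2=L^3/2$, except with probability $4/\omega$. The number of list entries missing from $B$ equals the number of background points in $B$, which is at most $n(L)\le3L$. Hence $\|\tau_B\|^2\ge L^3/2-3L\ge L^3/8$.

**Step 2: the columns $c_i$.** Condition on $K$, on all the values $\tau$, and on all the vectors $z$ except one $z_i$ with $i\in B$. If this point belongs to the background, then $z_i$ has law $Q$. If it is planted, then (3) weights $Q$ by the squared distance to the span of the other planted vectors. After normalization, this weight has the form $\sum_l(z^Tv_l)^2$ with $\sum_l|v_l|_\Sigma^2=1$.

In both cases the Cauchy–Schwarz inequality gives $\mathbb E|z_i^Tn_i|\le\sqrt\kappa$. By (11), the probability that $|c_i|_\Sigma<2\delta$ is at most $2\delta\sqrt\kappa$.

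Give $i\in B$ the weight $\pi_i=\tau_i^2/\|\tau_B\|^2$. Except with probability $4\delta\sqrt\kappa$, the indices with $|c_i|_\Sigma\ge2\delta$ have total weight at least $\frac12$. For each of them, the Paley–Zygmund inequality gives $Q(|z^Tc_i|\ge\delta)\ge1/(2\kappa)$. Therefore

$$\gamma(z):=\sum_{i\in B}\pi_i1_{\{|z^Tc_i|\ge\delta\}}\quad\text{satisfies}\quad\int\gamma\,dQ\ge\frac1{4\kappa}. \tag{15}$$

**Step 3: the displacement $d$.** Events (14) and (15) do not involve the signs of the $\tau_i$, which are independent and uniform. Assume that both events hold. For fixed $z$ with $\gamma(z)>0$, apply (12) to $z^Td=\sum\tau_i\,z^Tc_i$:

$$\Pr\big[|z^Td|\le2M\big]\le\frac{CM}{\delta\|\tau_B\|\sqrt{\gamma(z)}}\le\frac{C\delta}{\sqrt{\gamma(z)}}.$$

So the mean of $\int\gamma\,1_{\{|z^Td|\le2M\}}\,dQ$ over the signs is at most $C\delta$. Except with probability $C\kappa\delta$, this integral is at most $1/(8\kappa)$. By (15), there is then an index $i\in B$ for which

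$$A=\{z\mid|z^Tc_i|\ge\delta,\ |z^Td|>2M\}\quad\text{has}\quad Q(A)\ge\frac1{8\kappa}.$$

**Step 4: the multiplier $\theta_i$.** Condition on the planted points and on the points of $B$. By the strong Markov property, the background points with $|\tau|>T$ still form a Poisson process of intensity $d\tau\,Q(dz)$. By (10), $\theta_i$ is a constant plus the sum over these points of

$$\big[\psi'(\tau)-1_{\{\tau>z^Td\}}\big]\,z^Tc_i.$$

Suppose that $z\in A$, that $M<|\tau|<2M$, and that $\tau$ has the sign of $z^Td$. Then the bracket has modulus at least $\frac12$, so the term has modulus at least $\delta/2$. Such points have total intensity at least $L/(8\kappa)$. By (13), the conditional probability that $\theta_i\in[0,1]$ is at most $C\sqrt{\kappa/(\delta^2L)}=C\sqrt\kappa\,\delta$.

Adding the probabilities from the four steps gives $\Pi(a)\le C\kappa\delta$. ∎

### 4.2 Inside the endgame

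Now let $\lambda=0$, so that $K=m$. Write $\boldsymbol\tau=(\tau_1,\dots,\tau_m)$ and $Z$ for the planted values and vectors. Call a background point $(\tau_j,z_j)$ *crossing* if $\tau_j$ lies between $0$ and $z_j^TZ^{-1}\boldsymbol\tau$.

**Lemma 4.2.** *Let $\lambda=0$. Except with probability $5a\,\mathbb E\|\boldsymbol\tau\|_\infty$, the set $B$ consists of the planted points and*

$$\theta=\theta^\circ+Z^{-T}\sum_{j\ \mathrm{crossing}}\operatorname{sign}(\tau_j)z_j\qquad\text{with }\theta^\circ\in(0,1)^m. \tag{16}$$

*Moreover, $\Pi(a)\ge1-6a\,\mathbb E\|\boldsymbol\tau\|$.*

*Proof.* The set $B$ is the planted set unless some background point has $|\tau|\le\|\boldsymbol\tau\|_\infty$. This has probability at most $2a\,\mathbb E\|\boldsymbol\tau\|_\infty$.

In the rest of the proof, $c_i$, $n_i$ and $d$ refer to the planted set. Given the other planted vectors, $z_i$ has law $(z^Tn_i)^2Q(dz)$. Hence (11) gives $\mathbb E|c_i|_\Sigma^2=1$.

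When $B$ is the planted set, the identity in (16) holds with

$$\theta_i^\circ=\psi'(\tau_i)+\Delta_i,\qquad\Delta_i=\sum_{j\text{ background}}\rho(\tau_j)\,z_j^Tc_i.$$

The variables $\psi'(\tau_i)$ are uniform on $(0,1)$ and independent of $\Delta$. The function $\min(1,\cdot)$ is subadditive and concave on $[0,\infty)$, so

$$\Pr[\theta^\circ\notin(0,1)^m]\le\mathbb E\min\Big(1,\sum_i|\Delta_i|\Big)\le a\int\min(1,m|\rho(t)|)\,dt.$$

The last integral equals $\int_0^\infty\min(2,m\Pr[|\tau_1|>t])\,dt$. Since $\min(2,x)\le3(1-e^{-x})$ for $x\ge0$, it is at most $3\,\mathbb E\|\boldsymbol\tau\|_\infty$. This proves the first assertion.

The expected number of crossing points is $a\,\mathbb E\int|z^Td|\,dQ\le a\,\mathbb E|d|_\Sigma$. Given $|\tau_1|,\dots,|\tau_m|$, the random signs cancel the cross terms in $|d|_\Sigma^2$, so its conditional mean is $\|\boldsymbol\tau\|^2$. Thus $\mathbb E|d|_\Sigma\le\mathbb E\|\boldsymbol\tau\|$, and the second assertion follows. ∎

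### 4.3 Effects of changing the kernel

**Theorem 4.3.** *Under the assumptions of Section 2.2, the limiting probability of identification satisfies the following bounds.*

*(i) For the square-root kernel, put $x=a\sqrt{m\log m}$. Then*

$$\Pi(a)\le C\kappa\,(x^{-1/6}+m^{-1/24}).$$

*If $\lambda=0$, then also $\Pi(a)\ge1-Cx$.*

*(ii) For every kernel with $k\le\frac12$, even one chosen as a function of $m$ and $p$,*

$$\Pi(a)\le C\kappa\,\big((a\sqrt m)^{-1/6}+m^{-1/12}\big).$$

*If $\lambda=0$, then the Huber kernel has $\Pi(a)\ge1-4a\sqrt m$.*

*Proof.* For the square-root kernel and $t\ge1$, direct integration gives

$$\Pr[|\tau|>t]\le\frac1{2t^2},\qquad\mathbb E\big[|\tau|;|\tau|>t\big]\le\frac1t,\qquad\mathbb E\big[\tau^2;|\tau|\le t\big]=\log t+\mathcal O(1). \tag{17}$$

Splitting the coordinates at $\sqrt m$ gives $\mathbb E\|\boldsymbol\tau\|\le C\sqrt{m\log m}$. If $a\le m^{-1/4}$, then

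$$\omega\ge ma^2\,\mathbb E\min(\tau^2,\sqrt m)\ge cx^2.$$

Since $\omega$ is non-decreasing in $a$, we have $\omega\ge c\min(x^2,\sqrt m)$ for all $a$. Lemmas 4.1 and 4.2 now give (i).

If $k\le\frac12$, then $\Pr[|\tau|\ge\frac12]\ge\frac12$, so $\omega\ge m\min(a^2,1)/8$. The Huber kernel has $\mathbb E\|\boldsymbol\tau\|\le\sqrt{m/3}$. The same lemmas give (ii). ∎

### 4.4 Gaussian data

For Gaussian data the whole transition can be computed. One example is $x_i\sim\mathcal N(y_i\nu,I)$ with $\nu\ne0$ and $\lambda=\mu=0$. Let $\chi$ denote the length of a standard Gaussian vector in $\mathbb R^3$.

**Theorem 4.4.** *Let $\lambda=0$ and let $p$ be Gaussian. Put $b_m=\sqrt{\frac12m\log m}$ for the square-root kernel, and $b_m=\sigma\sqrt m$ for a fixed kernel of finite variance $\sigma^2$. Then, as $m\to\infty$,*

$$\sup_{a>0}\left|\Pi(a)-\mathbb E\exp\Big(-\sqrt{\frac2\pi}\,\frac{a\,b_m}{\chi}\Big)\right|\to0.$$

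*Proof.* We first check that

$$\|\boldsymbol\tau\|/b_m\to1\text{ in probability},\qquad\mathbb E\|\boldsymbol\tau\|_\infty=o(b_m). \tag{18}$$

For finite variance, use the law of large numbers and the bound $\mathbb E\|\boldsymbol\tau\|_\infty^2\le\epsilon m+m\,\mathbb E[\tau^2;\tau^2>\epsilon m]$.

For the square-root kernel, (17) gives $\mathbb E\|\boldsymbol\tau\|_\infty=\mathcal O(\sqrt m)$. With probability tending to one, no coordinate exceeds $t=\sqrt m(\log m)^{1/4}$ in modulus. The sum of squares truncated at $t$ has mean $(1+o(1))b_m^2$ and variance $\mathcal O(mt^2)=o(b_m^4)$. This proves (18).

By passing to subsequences, we may assume that $ab_m\to\xi\in[0,\infty]$. If $\xi=\infty$, then $\omega\to\infty$ and Lemma 4.1 applies. Suppose that $\xi<\infty$. By (18), formula (16) holds with probability tending to one. It remains to count the crossing points, and to show that their presence makes identification unlikely.

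**The number of crossing points.** For $\lambda=0$, both (3) and (10) are invariant under invertible linear changes of $z$. We may therefore take $z=(1,\zeta)$ with $\zeta\sim\mathcal N(0,I_{m-1})$ under $Q$.

Let $e\in\mathbb R^m$ be the vector of ones, and let the columns of $O$ be an orthonormal basis of $e^\perp$. Write

$$Z=[\,e,\ e\bar\zeta^T+OW\,],\qquad\text{so that}\quad(\det Z)^2=m(\det W)^2.$$

By (3), the vector $\bar\zeta\sim\mathcal N(0,I/m)$ is independent of $W$, and $W$ is a square standard Gaussian matrix weighted by $(\det W)^2$. The law of $W$ is invariant under transposition and under orthogonal multiplication on either side.

The distance from one row of $W$ to the span of the others has density proportional to $r^2e^{-r^2/2}$, which is the law of $\chi$. Consequently, for any $v$ independent of $W$, each of $W^{-1}v$ and $W^{-T}v$ has uniform direction and has length distributed as $\|v\|/\chi$.

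Write $d=Z^{-1}\boldsymbol\tau=(d_0,d')$. Then

$$d'=W^{-1}O^T\boldsymbol\tau,\qquad d_0=e^T\boldsymbol\tau/m-\bar\zeta^Td'.$$

By symmetry of the signs, $e^T\boldsymbol\tau=\mathcal O_P(\|\boldsymbol\tau\|)$. So (18) gives $a\|d'\|\to\xi/\chi$ in distribution and $ad_0\to0$ in probability.

Given the planted points, the number of crossing points is Poisson with mean $a\int|z^Td|\,dQ$. This mean converges in distribution to $\sqrt{2/\pi}\,\xi/\chi$. The probability that there are no crossing points therefore tends to $\mathbb E\exp(-\sqrt{2/\pi}\,\xi/\chi)$.

**The effect of crossing points.** Given $d$, the expected number of crossing points with $a|\tau|>L$ is at most $a^2\|d\|^2/L$. Since $a\|d\|$ is bounded in probability, it suffices to treat the background points with $a|\tau|\le L$ for fixed $L$. Their number is Poisson with mean $2L$. Condition on this number $n$. Their vectors $z_1',\dots,z_n'$ are independent samples from $Q$, independent of $Z$.

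Fix a nonzero $s\in\{-1,0,1\}^n$. Put $(y_0,y')=\sum s_jz_j'$ and $g=Z^{-T}(y_0,y')$. Then

$$O^Tg=W^{-T}(y'-y_0\bar\zeta),$$

and $\|y'-y_0\bar\zeta\|\ge\sqrt m/2$ with probability tending to one. The largest and smallest entries of a uniform unit vector in $e^\perp$ differ by at least $\sqrt{(\log m)/m}$, again with probability tending to one. Hence $\|g\|_\infty\to\infty$ in probability.

This holds simultaneously for the finitely many choices of $s$. By (16), the probability that there is a crossing point and $\theta\in(0,1)^m$ tends to zero. ∎

### 4.5 Summary of results

The endgame analysis of [4] assumes that there are $m$ support vectors. By (9), this has probability tending to one when $\lambda=0$. For fixed $\lambda>0$, the limiting probability is exponentially small in $m$ if the eigenvalues of $h\Sigma$ stay bounded.

The analysis also assumes a gap much larger than $\alpha$ between the margin and the other points. By Lemma 3.2, this holds with high probability as soon as $Nh\alpha$ is small, whatever the dimension. However, for $\lambda=0$, bounded $\kappa$ and large $m$, there is a range

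$$\frac1{Nh\sqrt{m\log m}}\ll\alpha\ll\frac1{Nh}$$

in which, with high probability, both assumptions hold and yet no threshold on $|u_i(w_\alpha)|$ picks out the support vectors. This is consistent with [4] for each fixed $m$, and it shows how the constant hidden in $\alpha\ll1/N$ must depend on $m$.

In the same setting, changing the kernel subject to $\psi''\le\frac12$ can remove the logarithm but not the factor $\sqrt m$. Among these kernels the Huber kernel has the least variance, namely $\frac13$. For Gaussian data its transition occurs at values of $\alpha$ larger than those for the square-root kernel by an asymptotic factor of $\sqrt{\frac32\log m}$.

## 5. Conclusion

For random data and $\alpha=\Theta(1/N)$, the smoothed SVM has a simple limiting description near its solution: a Poisson background and a determinant-weighted set of planted points. When the $\ell^2$ penalty is $o(N^{-1/2})$ and the kurtosis is bounded, this description determines the order of the identification threshold. The dependence on dimension arises because moving $m$ small residuals to zero displaces the other residuals by about the Euclidean norm of those $m$ values.

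Several questions remain. We have let $N\to\infty$ before varying $m$; how large must $N$ be for the same threshold to appear? For fixed $\lambda>0$ there are often fewer than $m$ support vectors; when does that smaller set separate from the other points? Finally, our results concern the exact minimizers $w_\alpha$. It would be useful to know how they change when the Newton iteration is stopped early.
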